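# A Majorization Approach to the Worst-Case Rate of Asynchronous Frank-Wolfe Vehicle Charging

Claude

*Autonomous unpublished manuscript*

Abstract— **A fleet of electric vehicles can be scheduled by a Frank-Wolfe protocol in which the aggregator broadcasts a ranking of $T$ time slots. When updates succeed with probability at least $\alpha$, Zhang, Kekatos, and Giannakis guarantee an expected error of $\mathcal O(1/k)$ in the quadratic cost after $k$ iterations. Here the same protocol, with the same step size, is shown to have expected error $\mathcal O\big((h_0+(\tau+1)^2L^2T^3)/(\alpha k)^2\big)$. In this bound $h_0$ is the initial error, $L$ is the largest charging power connected in any slot, and $\tau$ bounds the age of the load information. No nondegeneracy is assumed, and losses may be correlated and state dependent. A lower bound is also proved for even $T\ge6$. It covers every rule, adaptive or not, that selects one step size for all vehicles. For $\alpha k\ge(\tau+1)T^2$ and $h_0\le L^2T^3$, the two bounds agree up to an absolute constant. In that regime they determine the minimax error of the protocol jointly in $k$, $\alpha$, $\tau$, $L$, and $T$.**

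## I. Introduction

An aggregator that coordinates electric vehicles (EVs) seeks to move their demand into the valleys of the base load. Each iteration of a decentralized scheduler costs a round of messages, some of which are lost or late. It is therefore useful to know how many rounds a given accuracy requires, and how much of that number is due to the unreliable links.

A projected gradient protocol for valley filling is given in [2]. Projections are replaced by Frank-Wolfe steps in [1] and [3], so that a vehicle needs only the ranking of the slots by load. For updates that succeed independently with probability at least $\alpha$, and step size $\gamma_k=2/(\alpha k+2)$, the cost error $h_k$ is bounded in [1, Prop. 3] as

$$\mathbb E[h_k]\le\frac{4(1-\alpha)h_0+2kD}{(\alpha k+2-\alpha)^2}.\tag{1}$$

The constant $D$ is a squared diameter in [1], and a curvature constant in the sequel [4]. General analyses of block Frank-Wolfe methods give the same $\mathcal O(1/k)$ order [5], [6].

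Faster rates are known when every iteration moves the whole vector. On polytopes, prescribed step sizes attain $\mathcal O(1/k^2)$ under strong convexity and strict complementarity [7], [8]. Harks [9] allows degenerate solutions and also discusses bounded delays. Applied to the polytope of total loads, his analysis already gives the exponent two for the synchronous protocol, with an instance-dependent constant. He further shows on a planar example that no prescribed, vanishing, nonsummable schedule improves the $1/k$ order of the distance to the solution. For steps $1/(k+1)$, Harks and Prochno [10] show that the constant is unbounded even over triangles of unit diameter, and they bound it for randomly perturbed polytopes. Linear rates with geometry-dependent constants are available if the update is changed to include away steps [11].

This paper makes two contributions. First, the term $2kD$ in (1) is replaced by one that does not grow with $k$. If each update succeeds with conditional probability at least $\alpha$ and uses information at most $\tau$ iterations old, then

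$$\mathbb E[h_k]\le\left(\frac{2\sqrt{(1-\alpha)h_0}+26(\tau+1)LT^{3/2}}{\alpha k+2-\alpha}\right)^2\tag{2}$$

for every instance and every $k\ge1$. Unlike the fast rates in [7]–[10], this bound covers lost block updates, and it involves no face geometry or other condition number. Second, for each even $T\ge6$, one instance is constructed on which suitable losses and delays force every rule for a common step size to have expected error at least $10^{-6}L^2T^3/(T^2+\alpha k/(\tau+1))^2$. Hence the second term of (2) is optimal in all of its parameters once $\alpha k\ge(\tau+1)T^2$.

Several ideas are borrowed. Confining the partial sums of sorted errors by a parabola comes from greedy carpool scheduling [12], [13]. The rescaling of the iterates is standard, and is used for example in [9]. The lower bound builds on the tension between oscillation and memory identified in [9]. It accumulates errors along a chain, as does the tree packing example of [14].

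Section II collects facts on isotonic projection, and Section III states the charging model. The upper and lower bounds are proved in Sections IV and V. Section VI concludes.

*Notation.* Vectors are boldface, sets are calligraphic, $\|\cdot\|$ is the Euclidean norm, and $[s]_+:=\max\{s,0\}$. For $\mathbf v\in\mathbb R^T$, the nondecreasing rearrangement is $\mathbf v^\uparrow$, the partial sums are $S_j(\mathbf v):=\sum_{t\le j}v(t)$, and the gaps are $\Delta_j\mathbf v:=v(j+1)-v(j)$. The ramp $\boldsymbol\rho$ has entries $\rho(t)=t-(T+1)/2$, so that $\|\boldsymbol\rho\|^2=(T^3-T)/12$.

## II. The Isotonic Projection

Let $\mathcal K\subset\mathbb R^T$ be the cone of nondecreasing vectors, and let $\Pi$ be the Euclidean projection onto it. The map $\Pi$ is nonexpansive and positively homogeneous. Write $\mathbf v\preceq\mathbf v'$ if $S_j(\mathbf v)\ge S_j(\mathbf v')$ for all $j$, with equality at $j=T$. Summation by parts gives

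$$\mathbf g^\top\mathbf v=g(T)S_T(\mathbf v)-\sum_{j<T}(\Delta_j\mathbf g)S_j(\mathbf v).\tag{3}$$

Thus $\mathbf v\preceq\mathbf v'$ holds exactly when $\mathbf g^\top\mathbf v\le\mathbf g^\top\mathbf v'$ for all $\mathbf g\in\mathcal K$. This order is preserved by sums and nonnegative scaling, and $\mathbf v\preceq\mathbf v^\uparrow$ always holds. On sorted vectors it is the majorization order. The next facts are classical in isotonic regression [15], and a proof is included for completeness.

**Lemma 1.** *For $\mathbf v,\mathbf v'\in\mathbb R^T$ and $\mathbf w\in\mathcal K$:*

*(a) $\mathbf v\preceq\Pi\mathbf v$, and $\mathbf v\preceq\mathbf v'$ implies $\|\Pi\mathbf v\|\le\|\mathbf v'\|$;*

*(b) $\Delta_j\Pi\mathbf v\le[\Delta_j\mathbf v]_+$ for all $j<T$;*

*(c) $\Pi(\mathbf v-\mathbf w)=\Pi(\Pi\mathbf v-\mathbf w)$ and $\Pi\mathbf v-\Pi(\mathbf v-\mathbf w)\in\mathcal K$.*

*Proof.* The projection $\mathbf y=\Pi\mathbf v$ is characterized by $\mathbf y\in\mathcal K$, $\mathbf v\preceq\mathbf y$, and $\mathbf y^\top(\mathbf v-\mathbf y)=0$. By (3), the last condition says that $S_j(\mathbf v-\mathbf y)=0$ whenever $\Delta_j\mathbf y>0$. Claim (a) follows from $\|\mathbf y\|^2=\mathbf y^\top\mathbf v\le\mathbf y^\top\mathbf v'$.

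If $\Delta_j\mathbf y>0$, the $j$-th partial sum of $\mathbf v-\mathbf y$ vanishes and its neighbors are nonnegative. Hence $v(j)\le y(j)$ and $v(j+1)\ge y(j+1)$, which gives (b).

For (c), let $\mathbf y':=\Pi(\mathbf y-\mathbf w)$. By (b), $\Delta_j\mathbf y'\le\Delta_j\mathbf y$, so $\mathbf y-\mathbf y'\in\mathcal K$. Both $\mathbf v-\mathbf y$ and $\mathbf y-\mathbf w-\mathbf y'$ have nonnegative partial sums, which vanish at $T$ and wherever $\Delta_j\mathbf y'>0$. The same holds for their sum, so $\mathbf y'=\Pi(\mathbf v-\mathbf w)$. □

## III. Asynchronous Charging Problem

There are $N$ vehicles and $T\ge2$ slots. As in [1], the profile of vehicle $n$ belongs to the nonempty set

$$\mathcal P_n:=\{\mathbf p:\ \mathbf 1^\top\mathbf p=B_n,\ \ 0\le p(t)\le\bar p_n(t)\ \ \forall t\},$$

where $\bar p_n(t)=0$ while the vehicle is unplugged. Given a base load $\mathbf d$, the total load is $\mathbf x=\mathbf d+\sum_n\mathbf p_n$, and the cost to be minimized is $\|\mathbf x\|^2$. Fix optimal profiles $\{\mathbf p_n^*\}$ with total load $\mathbf x^*$, and define

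$$\mathbf a:=(\mathbf x^*)^\uparrow,\qquad L:=\max_t\sum_n\bar p_n(t).$$

The trivial case $L=0$ is excluded.

Given a ranking $\pi$ of the slots, the greedy profile $\mathbf s_n(\pi)$ charges at full rate in the order $\pi$ until the demand $B_n$ is met. It places the largest possible energy in every prefix of $\pi$. Therefore, with the slots listed in the order $\pi$,

$$\mathbf s_n(\pi)\preceq\mathbf p\qquad\forall\,\mathbf p\in\mathcal P_n.\tag{4}$$

In particular, $\mathbf s_n(\pi)$ minimizes $\mathbf g^\top\mathbf p$ over $\mathcal P_n$ whenever $\mathbf g$ is nondecreasing along $\pi$.

Starting from fixed feasible profiles, the protocol of [1] iterates

$$\mathbf p_n^{k+1}=\mathbf p_n^k+\xi_n^k\gamma_k\big(\mathbf s_n(\pi_n^k)-\mathbf p_n^k\big),\qquad k\ge0.\tag{5}$$

Here $\gamma_k\in[0,1]$, and $\xi_n^k\in\{0,1\}$ indicates a successful update. All iterates are feasible. Let $\mathbf x_k$ be the total load at iteration $k$, and let $h_k:=\|\mathbf x_k\|^2-\|\mathbf x^*\|^2$. Let $\mathcal F_k$ be the history before update $k$, and let $\mathbb E_k$ be expectation given $\mathcal F_k$. The communication model has parameters $\alpha\in(0,1]$ and $\tau\in\{0,1,\ldots\}$.

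**(A1)** For all $n$ and $k$, $\ \mathbb E_k[\xi_n^k]\ge\alpha$.

**(A2)** The ranking $\pi_n^k$ sorts, in nondecreasing order, some vector $\hat{\mathbf x}=\mathbf d+\sum_m\mathbf p_m^{j_m}$ with $[k-\tau]_+\le j_m\le k$.

No independence across vehicles is required. Delays and ties may be resolved adversarially, and differently for different vehicles. The model of [1] is the case of independent losses with $\tau=0$.

The first claim of the next lemma is the known majorization property of the minimum-norm base [16], [17].

**Lemma 2.** *Every feasible total load $\mathbf x$ satisfies $\mathbf a\preceq\mathbf x^\uparrow$ and*

$$\|\mathbf x^\uparrow-\mathbf a\|^2\le\min\{\|\mathbf x\|^2-\|\mathbf a\|^2,\ TL^2\}.$$

*Proof.* List the slots so that $\mathbf x^*=\mathbf a$, and let $\mathbf s$ be the total load of the greedy profiles for this order. By (4), $\mathbf s\preceq\mathbf a$ and $\mathbf s\preceq\mathbf x$. Optimality gives $\mathbf a^\top(\mathbf s-\mathbf a)\ge0$, so (3) forces $S_j(\mathbf a)=S_j(\mathbf s)$ whenever $\Delta_j\mathbf a>0$.

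At these indices, and at $j=0,T$, it follows that $S_j(\mathbf a)\ge S_j(\mathbf x)\ge S_j(\mathbf x^\uparrow)$. Between consecutive such indices, $S_j(\mathbf a)$ is affine in $j$ and $S_j(\mathbf x^\uparrow)$ is convex. Hence $\mathbf a\preceq\mathbf x^\uparrow$.

The first bound follows from $\mathbf a^\top(\mathbf x^\uparrow-\mathbf a)\ge0$. The second follows from the rearrangement inequality $\|\mathbf x^\uparrow-\mathbf a\|\le\|\mathbf x-\mathbf x^*\|$. □

## IV. Convergence of the Asynchronous Scheduler

Throughout this section, (A1)–(A2) hold and $\gamma_k=2/(\alpha k+2)$.

### A. A Single Update

The term $2kD$ in (1) arises because every step is charged for a possible overshoot. A step can only reverse the order of slots with nearly equal loads. Subtracting a ramp and applying $\Pi$ turns such near ties into exact ties, which removes the overshoot from the analysis. What remains is a noise whose variance shrinks with the error.

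**Lemma 3.** *Let $\eta_k:=2(\tau+1)L\gamma_k$. There is a random vector $\boldsymbol\varepsilon_k$ with*

$$\mathbb E_k[\boldsymbol\varepsilon_k]=\mathbf 0,\qquad\mathbb E_k\|\boldsymbol\varepsilon_k\|^2\le\alpha\min\{TL^2,\ T^2h_k/3\},\tag{6}$$

*such that, for every $\mathbf z\in\eta_k\boldsymbol\rho+\mathcal K$,*

$$\|\Pi(\mathbf x_{k+1}^\uparrow-\mathbf z)\|\le\big\|\Pi\big((1-\alpha\gamma_k)\mathbf x_k^\uparrow+\alpha\gamma_k\mathbf a+\gamma_k\boldsymbol\varepsilon_k-\mathbf z\big)\big\|.\tag{7}$$

*If $\alpha=1$, then $\boldsymbol\varepsilon_k=\mathbf 0$.*

*Proof.* Condition on $\mathcal F_k$, and list the slots so that $\mathbf x_k=\mathbf x_k^\uparrow$. Let $\mathbf s_n$ be the greedy profile for this order, and put $\mathbf v_n:=\mathbf s_n-\mathbf p_n^k\preceq\mathbf 0$. The weights $\omega_n:=\alpha\xi_n^k/\mathbb E_k[\xi_n^k]$ lie in $[0,\xi_n^k]$ and have mean $\alpha$. We first construct $\boldsymbol\varepsilon_k$ such that

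$$\sum_n\xi_n^k\mathbf v_n\preceq\sum_n\omega_n\mathbf v_n\preceq\alpha(\mathbf a-\mathbf x_k)+\boldsymbol\varepsilon_k.\tag{8}$$

The left relation holds because $\mathbf v_n\preceq\mathbf 0$. For the right one there are two constructions, each of the form $\boldsymbol\varepsilon_k=\boldsymbol\zeta-\mathbb E_k\boldsymbol\zeta$.

In the first, $\boldsymbol\zeta:=\sum_n\omega_n(\mathbf p_n^*-\mathbf p_n^k)$. By (4), $\sum_n\omega_n\mathbf v_n\preceq\boldsymbol\zeta$. Also, $\mathbb E_k\boldsymbol\zeta=\alpha(\mathbf x^*-\mathbf x_k)\preceq\alpha(\mathbf a-\mathbf x_k)$. Since $|\zeta(t)|\le L$ and $\mathbb E_k|\zeta(t)|\le\alpha L$, we get $\mathbb E_k\|\boldsymbol\zeta\|^2\le\alpha TL^2$.

In the second, put $e_j:=S_j(\mathbf a-\mathbf x_k)$ and $D_j:=\sum_nS_j(\mathbf v_n)$. Lemma 2 and (4) give $0\le e_j\le S_j(\mathbf x^*-\mathbf x_k)\le D_j$. Define $\boldsymbol\zeta$ through its partial sums

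$$\varphi_j:=\frac{e_j}{D_j}\sum_n\omega_nS_j(\mathbf v_n),$$

with $\varphi_j:=0$ if $D_j=0$. Then $\sum_n\omega_n\mathbf v_n\preceq\boldsymbol\zeta$, $\ \mathbb E_k\boldsymbol\zeta=\alpha(\mathbf a-\mathbf x_k)$, and $0\le\varphi_j\le e_j$. The entries of $\mathbf a-\mathbf x_k$ sum to zero, so the Cauchy-Schwarz inequality and Lemma 2 give $e_j^2\le j(T-j)h_k/T$. Therefore

$$\mathbb E_k\|\boldsymbol\zeta\|^2\le2\sum_j\mathbb E_k\varphi_j^2\le2\alpha\sum_je_j^2\le\alpha T^2h_k/3.$$

Selecting the construction with the smaller bound yields (6) and (8). Both constructions give $\boldsymbol\varepsilon_k=\mathbf 0$ when $\alpha=1$.

Next we bound the effect of delays. Since $1/\gamma_{i+1}-1/\gamma_i\le1$, we have $\gamma_i(1-\gamma_{i+1})\le\gamma_{i+1}$. For $[k-\tau]_+\le j\le k$, this gives

$$1-\prod_{i=j}^k(1-\gamma_i)=\sum_{i=j}^k\gamma_i\prod_{l=i+1}^k(1-\gamma_l)\le(\tau+1)\gamma_k.$$

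By (5), $|p_m^{k+1}(t)-p_m^j(t)|\le(\tau+1)\gamma_k\bar p_m(t)$. Hence $\|\mathbf x_{k+1}-\hat{\mathbf x}\|_\infty\le\eta_k/2$ for every $\hat{\mathbf x}$ allowed by (A2), including $\mathbf x_k$.

Now let $\mathbf y:=\Pi(\mathbf x_{k+1}^\uparrow-\mathbf z)$. Let $\mathbf g$ assign the value $y(j)$ to the slot in position $j$ of a ranking of $\mathbf x_{k+1}$. By Lemma 1(b), $\Delta_j\mathbf y>0$ implies $\Delta_j\mathbf x_{k+1}^\uparrow>\eta_k$. Consequently,

$$g(t)<g(t')\ \Longrightarrow\ x_{k+1}(t')-x_{k+1}(t)>\eta_k\ \Longrightarrow\ \hat x(t)<\hat x(t').$$

Thus $\mathbf g$ is nondecreasing along every ranking allowed by (A2). Taking $\hat{\mathbf x}=\mathbf x_k$ shows that $\mathbf g=\mathbf y$. Moreover, both $\mathbf s_n(\pi_n^k)$ and $\mathbf s_n$ minimize $\mathbf y^\top\mathbf p$ over $\mathcal P_n$. It follows that

$$\|\mathbf y\|^2=\mathbf y^\top(\mathbf x_{k+1}^\uparrow-\mathbf z)=\mathbf y^\top(\mathbf x_{k+1}-\mathbf z)=\mathbf y^\top\Big(\mathbf x_k+\gamma_k\sum_n\xi_n^k\mathbf v_n-\mathbf z\Big).$$

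Let $\mathbf v$ be the argument of $\Pi$ on the right of (7). By (8), the last expression is at most $\mathbf y^\top\mathbf v\le\mathbf y^\top\Pi\mathbf v\le\|\mathbf y\|\|\Pi\mathbf v\|$. □

### B. A Reference Trajectory

Define $\theta_k:=\alpha k+2-\alpha$ for $k\ge-1$, and

$$A_k:=\theta_k\theta_{k-1},\quad\ell:=4(\tau+1)L,\quad\beta_k:=\ell\theta_{k-1},\quad\kappa:=\tfrac{2}{\sqrt3}(\tau+1)LT^{3/2}.$$

Then $\ell\|\boldsymbol\rho\|\le\kappa$. Since $\gamma_k=2/\theta_{k+1}$,

$$A_{k+1}\gamma_k=2\theta_k,\qquad A_{k+1}(1-\alpha\gamma_k)=A_k,\qquad A_{k+1}\eta_k=\beta_{k+1}.\tag{9}$$

Set $(\lambda_{-1},c_{-1}):=(A_0,\ell/\theta_0)$, and $(\lambda_i,c_i):=(2\alpha\theta_i,\ell/(2\theta_i))$ for $i\ge0$. The $c_i$ decrease, and

$$\sum_{i=-1}^{k-1}\lambda_i=A_k,\qquad\sum_{i=-1}^{k-1}\lambda_ic_i=\beta_k.$$

The rescaled iterates will be compared with the deterministic sequence

$$\mathbf z_k:=\sum_{i=-1}^{k-1}\lambda_i\mathbf a_i\in\mathcal K,\qquad\text{where }\ \mathbf a_i:=\Pi(\mathbf a-c_i\boldsymbol\rho).$$

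**Lemma 4.** *For every $k\ge0$ with $A_k>0$:*

*(a) $\|\mathbf z_k+\beta_k\boldsymbol\rho\|^2-A_k^2\|\mathbf a\|^2\le2\kappa^2A_k$;*

*(b) the vector $\mathbf r_k:=\lambda_k(\mathbf a_k-\mathbf z_k/A_k)$ lies in $\mathcal K$, and $\|\mathbf r_k\|\le\alpha\kappa$.*

*Proof.* Write $\mathbf z_k+\beta_k\boldsymbol\rho=A_k\mathbf a+\mathbf g$, where $\mathbf g:=\sum_{i=-1}^{k-1}\lambda_i(\mathbf a_i-\mathbf a+c_i\boldsymbol\rho)$. Because $\mathbf a\in\mathcal K$,

$$\|\mathbf a_i-(\mathbf a-c_i\boldsymbol\rho)\|\le c_i\|\boldsymbol\rho\|.\tag{10}$$

Hence $\|\mathbf g\|^2\le\beta_k^2\|\boldsymbol\rho\|^2\le\kappa^2A_k$.

To bound $\mathbf a^\top\mathbf g$, put $\mathbf v_s:=s\mathbf a-\ell\boldsymbol\rho$ and $\psi(s):=\frac12\|\mathbf v_s-\Pi\mathbf v_s\|^2$. This function is convex and differentiable, with $\psi'(s)=\mathbf a^\top(\mathbf v_s-\Pi\mathbf v_s)\le0$. Thus $-\psi'$ is nonnegative and nonincreasing. By homogeneity of $\Pi$,

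$$\mathbf a^\top\mathbf g=-\theta_{-1}\psi'(\theta_0)-\alpha\sum_{i=0}^{k-1}\psi'(2\theta_i)\le-\int_0^{\theta_{k-1}}\psi'(s)\,ds\le\psi(0)\le\frac{\kappa^2}{2}.$$

The first inequality compares the terms with the integrals over $[0,\theta_{-1}]$ and $[\theta_{i-1},\theta_i]$. Expanding $\|A_k\mathbf a+\mathbf g\|^2$ proves (a).

For $i<k$, Lemma 1(c) gives $\mathbf a_k-\mathbf a_i\in\mathcal K$. Nonexpansiveness gives $\|\mathbf a_k-\mathbf a_i\|\le(c_i-c_k)\|\boldsymbol\rho\|$. Averaging with weights $\lambda_i/A_k$ shows that $\mathbf r_k\in\mathcal K$ and $\|\mathbf r_k\|\le\lambda_k(\beta_k/A_k-c_k)\|\boldsymbol\rho\|=\alpha\ell\|\boldsymbol\rho\|$. □

### C. Iteration Complexity

**Proposition 1.** *Under (A1)–(A2), let $\gamma_k=2/(\alpha k+2)$ and*

$$M:=2\sqrt{(1-\alpha)h_0}+26(\tau+1)LT^{3/2}.$$

*The iterates of (5) satisfy*

$$\mathbb E[h_k]\le\frac{M^2}{(\alpha k+2-\alpha)^2}\qquad\forall k\ge1.\tag{11}$$

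*For any $\delta\in(0,1)$, with probability at least $1-\delta$, the bound $h_k\le M^2/(\delta(\alpha k+2-\alpha)^2)$ holds for all $k\ge1$ simultaneously. If $\alpha=1$, then almost surely*

$$h_k\le\frac{8(\tau+1)^2L^2T^3}{3k(k+1)}\qquad\forall k\ge1.\tag{12}$$

*Proof.* Define

$$\mathbf u_k:=A_k\mathbf x_k^\uparrow-\beta_k\boldsymbol\rho,\quad\mathbf y_k:=\Pi\mathbf u_k,\quad\mathbf q_k:=\Pi(\mathbf u_k-\mathbf z_k),\quad\boldsymbol\nu_k:=2\theta_k\boldsymbol\varepsilon_k.$$

By Lemma 1(c), $\mathbf q_k=\Pi(\mathbf y_k-\mathbf z_k)$, and so

$$\mathbf y_k-\mathbf z_k\preceq\mathbf q_k.\tag{13}$$

*Step 1: Two recursions.* For $\mathbf w\in\mathcal K$, apply Lemma 3 with $\mathbf z=(\beta_{k+1}\boldsymbol\rho+\mathbf w)/A_{k+1}$ and multiply by $A_{k+1}$. In view of (9),

$$\|\Pi(\mathbf u_{k+1}-\mathbf w)\|\le\|\Pi(\mathbf u_k+\lambda_k(\mathbf a-c_k\boldsymbol\rho)+\boldsymbol\nu_k-\mathbf w)\|.$$

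Choose first $\mathbf w=\mathbf z_{k+1}=\mathbf z_k+\lambda_k\mathbf a_k$, and then $\mathbf w=\mathbf 0$. Since $\mathbf a-c_k\boldsymbol\rho\preceq\mathbf a_k$, Lemma 1(a) yields

$$\|\mathbf q_{k+1}\|\le\|\mathbf q_k+\boldsymbol\nu_k\|,\qquad\|\mathbf y_{k+1}\|\le\|\mathbf y_k+\lambda_k\mathbf a_k+\boldsymbol\nu_k\|.\tag{14}$$

If $\alpha=1$, then $A_0=\beta_0=0$ and $\boldsymbol\nu_k=\mathbf 0$, so $\mathbf q_k=\mathbf 0$ for all $k$. This gives $A_k\mathbf x_k^\uparrow\preceq\mathbf z_k+\beta_k\boldsymbol\rho$. By Lemmas 1(a) and 4(a), $h_k\le2\kappa^2/A_k$. This is (12), and it implies the other two claims. From now on let $\alpha<1$, so that $A_0>0$.

*Step 2: A potential.* Put

$$G_k:=\|\mathbf y_k\|^2-\|\mathbf z_k\|^2,\qquad Z_k:=\frac{G_k}{A_k}+\frac{\|\mathbf q_k\|^2}{\theta_k^2}+3\kappa^2.$$

The sorted vector $A_k\mathbf x_k^\uparrow$ satisfies $A_k\mathbf x_k^\uparrow\preceq\mathbf y_k+\beta_k\boldsymbol\rho$. By Lemma 1(a), Lemma 4(a), and (13),

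$$\begin{aligned}A_k^2h_k&\le\|\mathbf y_k+\beta_k\boldsymbol\rho\|^2-\|\mathbf z_k+\beta_k\boldsymbol\rho\|^2+2\kappa^2A_k\\&\le G_k+2\beta_k\boldsymbol\rho^\top\mathbf q_k+2\kappa^2A_k.\end{aligned}$$

Also, $2\beta_k\boldsymbol\rho^\top\mathbf q_k/A_k\le2\kappa\|\mathbf q_k\|/\theta_k\le\kappa^2+\|\mathbf q_k\|^2/\theta_k^2$. Hence $Z_k\ge A_kh_k\ge0$. Since $\theta_k/\theta_{k-1}\le2/\theta_0$ for $k\ge1$,

$$\theta_k^2h_k\le(2/\theta_0)Z_k\qquad\forall k\ge1.\tag{15}$$

To bound the drift, expand the second inequality of (14) and use $\mathbb E_k\boldsymbol\nu_k=\mathbf 0$:

$$\mathbb E_kG_{k+1}\le G_k+2(\mathbf y_k-\mathbf z_k)^\top\Big(\frac{\lambda_k}{A_k}\mathbf z_k+\mathbf r_k\Big)+\mathbb E_k\|\boldsymbol\nu_k\|^2.$$

Here $2(\mathbf y_k-\mathbf z_k)^\top\mathbf z_k\le G_k$. By (13) and Lemma 4(b), $(\mathbf y_k-\mathbf z_k)^\top\mathbf r_k\le\alpha\kappa\|\mathbf q_k\|$. Divide by $A_{k+1}=A_k+\lambda_k$. Then use the first inequality of (14), together with $\theta_{k+1}^2\ge A_{k+1}$, to obtain

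$$\mathbb E_kZ_{k+1}\le Z_k+I_k,\qquad I_k:=\frac{2\alpha\kappa\|\mathbf q_k\|+2\,\mathbb E_k\|\boldsymbol\nu_k\|^2}{A_{k+1}}.\tag{16}$$

*Step 3: The initial value.* Let $c:=c_{-1}$, so that $\mathbf u_0=A_0(\mathbf x_0^\uparrow-c\boldsymbol\rho)$ and $\mathbf z_0=A_0\mathbf a_{-1}$. Orthogonality of the projection and (10) give $\|\mathbf a_{-1}\|^2\ge\|\mathbf a-c\boldsymbol\rho\|^2-c^2\|\boldsymbol\rho\|^2$. Lemma 2 gives $\boldsymbol\rho^\top(\mathbf x_0^\uparrow-\mathbf a)\ge0$. Thus

$$G_0/A_0\le A_0(h_0+c^2\|\boldsymbol\rho\|^2)\le A_0h_0+\kappa^2.$$

Set $\sigma:=2L\sqrt T\le\kappa$. Since $\mathbf u_0-\mathbf z_0\preceq A_0(\mathbf x_0^\uparrow-\mathbf a)$, Lemmas 1(a) and 2 give $\|\mathbf q_0\|\le A_0L\sqrt T\le\sigma\theta_0$. Therefore $Z_0\le A_0h_0+5\kappa^2$.

*Step 4: Induction.* Fix $k\ge1$, and assume (11) for the indices $1,\ldots,k-1$. Let $\bar\theta:=M\sqrt{T/3}/L$, which satisfies $\bar\theta\ge2\ge\theta_0$ and $\sigma^2\bar\theta\le2\kappa M$. By (6) and the induction hypothesis,

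$$\mathbb E\|\boldsymbol\nu_i\|^2\le\alpha\sigma^2\min\{\theta_i,\bar\theta\}^2,\qquad0\le i<k.$$

For $i=0$, only the first bound in (6) is needed. Now (14) and $\theta_0\ge1$ imply

$$\mathbb E\|\mathbf q_i\|^2\le\sigma^2\theta_0^2+\sum_{j<i}\mathbb E\|\boldsymbol\nu_j\|^2\le\sigma^2\theta_i\min\{\theta_i,\bar\theta\}^2,\qquad0\le i\le k.\tag{17}$$

Because $\alpha/A_{i+1}=\int_{\theta_i}^{\theta_{i+1}}s^{-2}ds$, it follows that

$$\sum_{i<k}\mathbb EI_i\le2\int_0^\infty\frac{\kappa\sigma\sqrt s\,\min\{s,\bar\theta\}+\sigma^2\min\{s,\bar\theta\}^2}{s^2}\,ds=8\kappa\sigma\sqrt{\bar\theta}+4\sigma^2\bar\theta.$$

Write $M_0:=2\sqrt{(1-\alpha)h_0}$. Then $2A_0h_0/\theta_0=M_0^2$ and $M-M_0\ge22\kappa$. Hence

$$\begin{aligned}\frac2{\theta_0}\Big(Z_0+\sum_{i<k}\mathbb EI_i\Big)&\le M_0^2+10\kappa^2+16\kappa\sqrt{2\kappa M}+16\kappa M\\&\le M_0^2+22\kappa M\le M^2.\end{aligned}\tag{18}$$

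Together with (15) and (16), this proves (11) at index $k$.

Finally, stop the nonnegative process $Z_k$ when $(2/\theta_0)Z_k$ first exceeds $M^2/\delta$. By (16), (18), and $I_k\ge0$, the stopped process has mean at most $\theta_0M^2/2$ at every time. The probability of ever stopping is therefore at most $\delta$, and (15) gives the simultaneous bound. □

The same iterates are accurate for other costs as well.

**Corollary 1.** *In the setting of Proposition 1, let $C:\mathbb R\to\mathbb R$ be convex with a $\Lambda$-Lipschitz derivative. Then $\sum_tC(x_k(t))$ exceeds its minimum over feasible loads by at most $\Lambda h_k/2$. For $k\ge1$, the peak load satisfies*

$$\mathbb E\big[\max_tx_k(t)\big]-\max_tx^*(t)\le\frac{2(\tau+1)L(T-1)}{\theta_k}+\frac{3TM}{\theta_k^{3/2}}.$$

*Proof.* By Lemma 2 and Karamata's inequality, $\mathbf x^*$ minimizes $\sum_t\phi(x(t))$ for every convex $\phi$. Applying this to $C(s)$ and to $\Lambda s^2/2-C(s)$ proves the first claim.

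Comparing last entries in $\mathbf u_k-\mathbf z_k\preceq\mathbf q_k$ gives

$$A_k\max_tx_k(t)\le z_k(T)+\beta_k(T-1)/2+\|\mathbf q_k\|.$$

Each $\mathbf a-\mathbf a_i$ is nondecreasing by Lemma 1(c), and its entries sum to zero. Hence $z_k(T)\le A_ka(T)$. The claim follows from (17), $\sigma\bar\theta=2TM/\sqrt3$, and $A_k\ge\theta_k^2/2$. When $\alpha=1$, use $\mathbf q_k=\mathbf 0$ in place of (17). □

These proofs use only the greedy property (4) and the coordinate ranges of the sets $\mathcal P_n$. Property (4) holds for the base polytope of any submodular function, because its greedy vertex makes every prefix constraint tight [18]. Proposition 1 and Corollary 1 therefore hold for arbitrary base polytopes $\mathcal P_n$, with $\bar p_n(t)$ read as the length of the range of coordinate $t$.

## V. Limits of Step Size Design

The step size may now be any $\mathcal F_k$-measurable number in $[0,1]$, shared by all vehicles. This includes line search, restarts, and rules that know the instance and its solution.

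**Proposition 2.** *Let $T\ge6$ be even and $L>0$. There is an instance with $T-1$ vehicles, contiguous charging windows, and $h_0=TL^2/9$ that has the following property. For every $\alpha\in(0,1]$ and integer $\tau\ge0$, there is a loss and delay mechanism satisfying (A1)–(A2) under which every such step size rule gives*

$$\mathbb E[h_k]\ge\frac{10^{-6}L^2T^3}{\big(T^2+\alpha k/(\tau+1)\big)^2}\qquad\forall k\ge0.\tag{19}$$

*For $\alpha=1$ and $\tau=0$, the bound holds for the synchronous protocol along every sequence of step sizes in $[0,1]$.*

*Proof.* By scaling, take $L=6$.

*Step 1: The instance.* Group the slots into $J=T/2$ consecutive pairs. Each pair has an *inner* vehicle, connected only in that pair, with rate limit 4 and demand 4. For $1\le i<J$, a *link* vehicle $i$ is connected in pairs $i$ and $i+1$, with rate limit 1 and demand 2. The base load is 1 in the slots of the last pair and 0 elsewhere.

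Splitting each inner vehicle evenly and placing link $i$ in pair $i$ gives the flat load 3, which is optimal. The protocol starts from uncoordinated charging, in which every vehicle charges as early as possible.

Let $f_i$ be the energy that link $i$ places in pair $i+1$, with $f_0=f_J=0$. Let $u_i\ge0$ be half the absolute difference of the two loads in pair $i$. These loads are $3+(f_{i-1}-f_i)/2\pm u_i$, so the cost error is

$$h=\frac12\sum_{i=1}^J(f_{i-1}-f_i)^2+2\sum_{i=1}^Ju_i^2.\tag{20}$$

Initially $f_i=0$ and $u_i=2$, so $h_0=4T$.

Divide the iterations into frames of length $\tau+1$. Throughout a frame, all vehicles use one ranking of the load at its start. Call link $i$ *aligned* if this ranking puts both slots of pair $i$ before both slots of pair $i+1$. Aligned links update at iteration $k$ exactly when $\chi_k=1$, where $\chi_k$ is Bernoulli with mean $\alpha$ and independent of $\mathcal F_k$. All other vehicles always update. Thus (A1)–(A2) hold.

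*Step 2: An invariant.* Put $w_i:=i(J-i)$ and $\mu_0:=1/(3J^2)$. For $0<\mu\le\mu_0$, consider the condition

$$f_i+\tfrac16[u_j-2\mu]_+\ge\mu w_i\qquad\text{for }1\le i<J,\ \ j\in\{i,i+1\}.\tag{21}$$

Note that $\mu w_i\le1/12$ and $\mu\le1/27$. The condition holds initially with $\mu_0$, and it remains true if $\mu$ is decreased.

Suppose (21) holds at the start of a frame. Let primes denote values after any initial segment of that frame. With products taken over the segment, set

$$\Gamma:=1-\prod(1-\gamma_k),\qquad\tilde\Gamma:=1-\prod(1-\chi_k\gamma_k)\le\Gamma.$$

We claim that the new state satisfies (21) with

$$\mu':=\begin{cases}(1-\tilde\Gamma)\mu,&\Gamma\le8\mu,\\ \mu,&\Gamma>8\mu.\end{cases}\tag{22}$$

Every new profile has the form $(1-\Gamma)\mathbf p+\Gamma\tilde{\mathbf p}$ with $\tilde{\mathbf p}$ feasible. For an inner vehicle, $\tilde{\mathbf p}$ places 4 units in the first-ranked slot of its pair. For each of the at most two links meeting that pair, the two entries of $\tilde{\mathbf p}$ differ by at most 1. Hence $u_j'=|(1-\Gamma)u_j-\Gamma b_j|$ for some $b_j\in[1,3]$, and

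$$u_j'\ge\max\{(1-\Gamma)u_j-3\Gamma,\ \ \Gamma-(1-\Gamma)u_j\}.\tag{23}$$

If link $i$ is not aligned, its greedy profile places at least one unit in pair $i+1$. Thus $f_i'\ge(1-\Gamma)f_i+\Gamma$. By (23), $[u_j'-2\mu]_+\ge(1-\Gamma)[u_j-2\mu]_+-4\Gamma$. The new left side of (21) is then at least $(1-\Gamma)\mu w_i+\Gamma/3\ge\mu w_i$. So this link satisfies (21) with $\mu$, and hence with $\mu'$.

If link $i$ is aligned, then $f_i'=(1-\tilde\Gamma)f_i$. Put $U:=u_i+u_{i+1}$. Comparing the loads of the two pairs gives $f_i\ge(f_{i-1}+f_{i+1})/2+U$. From (21),

$$f_{i-1}\ge\mu w_{i-1}-u_i/6,\qquad f_{i+1}\ge\mu w_{i+1}-u_{i+1}/6,$$

and these bounds are trivial for $f_0$ and $f_J$. Since $w_{i-1}+w_{i+1}=2w_i-2$, we get $f_i\ge\mu w_i-\mu+11U/12$. Use this when $U>2\mu$, and use (21) itself when $U\le2\mu$. In both cases,

$$f_i\ge\mu w_i+\tfrac12[U-2\mu]_+.\tag{24}$$

If $\Gamma\le8\mu$, then (24) gives $f_i'\ge\mu'w_i$, as required. If $\Gamma>8\mu$, then (23) gives, for $j\in\{i,i+1\}$,

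$$u_j'-2\mu\ge\Gamma-4\mu-(1-\Gamma)[U-2\mu]_+\ge\Gamma/2-(1-\Gamma)[U-2\mu]_+.$$

Combine this with $f_i'\ge(1-\Gamma)f_i$ and (24). The new left side of (21) is at least $(1-\Gamma)\mu w_i+\Gamma/12\ge\mu w_i$. This proves the claim.

*Step 3: Decay of $\mu$.* If $\Gamma\le8\mu$, then $\Gamma<1/3$, and the step sizes of the segment sum to at most $\Gamma/(1-\Gamma)\le12\mu$. Let $\tilde\gamma_k:=\gamma_k$ if the step sizes of the frame up to and including $k$ sum to at most $12\mu$, and let $\tilde\gamma_k:=0$ otherwise. In both cases of (22),

$$\frac1{\mu'}-\frac1\mu\le\frac3{2\mu}\sum\chi_k\tilde\gamma_k.$$

Each $\tilde\gamma_k/\mu$ is $\mathcal F_k$-measurable, and these ratios sum to at most 12. The right side therefore has expectation at most $18\alpha$. Iterating over frames, the state at iteration $k$ satisfies (21) with some $\mu_k>0$ such that

$$\mathbb E[1/\mu_k]\le3J^2+18\alpha\Big\lceil\frac k{\tau+1}\Big\rceil\le18\Big(T^2+\frac{\alpha k}{\tau+1}\Big).\tag{25}$$

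*Step 4: The cost.* Put $W:=\sum_iw_i=(J^3-J)/6$. Sum (21) over $i$ with $j=i$, and use the identity

$$\sum_if_i=\sum_{i=1}^J\Big(i-\frac{J+1}2\Big)(f_{i-1}-f_i).$$

The Cauchy-Schwarz inequality and (20) give

$$\mu_kW\le\sum_if_i+\frac16\sum_iu_i\le\sqrt{(W+J/72)\,h_k}.$$

For $J\ge3$, this implies $h_k\ge\mu_k^2J^3/7=\mu_k^2T^3/56$. By Jensen's inequality, $\mathbb E[\mu_k^2]\ge(\mathbb E[1/\mu_k])^{-2}$. Apply (25) and restore the scale factor $L^2/36$. Since $56\cdot18^2\cdot36<10^6$, (19) follows. When $\alpha=1$ and $\tau=0$, there are no losses or delays, and the argument applies to each step size sequence separately. □

Consider even $T\ge6$, instances with $h_0\le L^2T^3$, and $\alpha k\ge(\tau+1)T^2$. By Propositions 1 and 2, the best worst-case expected error attainable by (5) under (A1)–(A2) is

$$\Theta\!\left(\frac{(\tau+1)^2L^2T^3}{\alpha^2k^2}\right),$$

and the step size of [1] attains it. The lower bound uses state-dependent losses when $\alpha<1$. It makes no claim about vehicle-specific step sizes or about updates other than (5).

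## VI. Conclusions

The asynchronous Frank-Wolfe charging protocol was shown to converge at rate $\mathcal O(1/k^2)$ on every instance, provided that delays are bounded and conditional success probabilities are at least $\alpha$. Neither its messages nor its step size had to be changed. In the regime stated above, no common step size rule improves the dependence on the horizon, the connected power, the success probability, or the delay by more than an absolute constant. The numerical constants were not optimized, and a bound of the form (1) can be smaller during early iterations. Whether vehicle-specific step sizes can reduce the factor $T^3$ is left open.
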